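\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\po}{\sqsubseteq}
\newcommand{\Set}{\mathit{Settled}}
\newcommand{\upd}{\mathit{update}}
\newcommand{\nxt}{\mathit{next}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Optimal Update Functions for\\ Constraint Propagation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint propagation algorithms compute the least common fixpoint of monotonic and inflationary functions, keeping a set of functions that remain to be applied. The Update Theorem of Apt (2000) uses idempotence and commutativity to make this set smaller. We determine the smallest possible set for a scheduler that knows some algebraic laws and sees only which applications changed the current value.

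For every finite set of inequalities between compositions of the functions the smallest set is computable, though not in primitive recursive time. An explicit finite automaton computes it when the laws state idempotence, commutativity, semi-commutativity and braid relations between idempotent functions, provided no function occurs both in a braid relation and in a one-way semi-commutativity law. For such schedulers and unrestricted finite domains we also show that the update step of {\tt AC-3} is optimal, and that the update step of {\tt PC-2} becomes optimal once two functions are dropped from it.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A constraint solver repeatedly applies functions that remove values from domains or tuples from constraints, until none of them has any effect. An application that removes nothing is wasted, so one would like to foresee as many such applications as possible.

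Apt (2000) described this process by a generic iteration algorithm, {\tt GI}. It keeps a set $G$ of pending functions, and after each step an \emph{update function} returns some functions to $G$. For monotonic and inflationary functions on a finite partial ordering he proved that {\tt GI} computes the least common fixpoint. His Update Theorem adds that after applying $g$ one need not return the functions that commute with $g$, nor $g$ itself if it is idempotent. This explains the {\tt AC-3} and {\tt PC-2} algorithms of Mackworth (1977). A separate lemma on semi-commutativity explains the one-pass algorithms {\tt DAC} and {\tt DPC}. The article closes with the question of whether these notions can improve existing algorithms.

Further savings were found later. Granvilliers and Monfroy (2001) used strongness, independence and redundancy of functions. Brand and Apt (2005) identified rules that can be discarded permanently. Schulte and Stuckey (2008) used dynamic idempotence and domain events. These works give sufficient conditions for skipping a function. We know of no earlier result showing that such a condition is also necessary.

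Here we obtain exact conditions. We assume that the scheduler knows some laws satisfied by the functions and learns of each application whether it changed the current value. We prove the following.

\begin{itemize}
\item For any finite set of laws, the functions that may be left out of $G$ can be computed exactly (Theorem~\ref{thm:opt}). No primitive recursive algorithm does this in general (Theorem~\ref{thm:hard}).
\item For the sets of laws that we call separated diagrams, an explicit finite automaton does it (Theorem~\ref{thm:root}). This class contains all combinations of idempotence, commutativity and semi-commutativity. It also contains all combinations of commutativity and braid laws, such as $fgf=gfg$, between idempotent functions.
\item On constraint satisfaction problems (CSP's) with unrestricted finite domains, no such scheduler can keep a smaller set than {\tt AC-3} does. The update step of {\tt PC-2} can be reduced by two functions and no further (Theorems~\ref{thm:ac} and~\ref{thm:pc}).
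\end{itemize}

Our tools come from two other areas. The computability proof uses the lemma of Higman (1952) as in the analysis of lossy channel systems by Abdulla and Jonsson (1996). Blok and van Alten (2005) used that lemma similarly to build finite ordered algebras. The lower bound is a reduction from a theorem of Schnoebelen (2002).

Idempotents subject to braid laws form the $0$-Hecke monoid of a Coxeter group (Norton 1979). For the link with closures see Kenney (2014), and for asymmetric variants see Ganyushkin and Mazorchuk (2011) and Krammer (2013). Our automaton extends the one of Brink and Howlett (1993) for reduced words. Barkley et al.\ (2024) used the same roots, for another purpose, to study walks in a Coxeter group that sometimes stay in place. Our contribution is to make the automaton account for ineffective applications, semi-commutativity and non-idempotent functions, and to prove that it then misses no inference for separated diagrams.

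\subsection{Example}
\label{sec:ex}

Let $f$ remove all values that have no support in the constraint $x\le y$, and let $g$ do the same for $x+y\le 10$. Start with $x\in[3..9]$ and $y\in\{0,6\}$. Then $g$ removes nothing. Next $f$ yields $x\in[3..6]$, $y\in\{6\}$, after which $g$ yields $x\in\{3,4\}$. Should $f$ be applied again?

Both constraints involve both variables, and $f$ and $g$ do not commute. So the algorithms of Apt (2000) return $f$ to $G$.

However, $fgf=gfg$ on all finite domains. Indeed, unless the domains become empty, the least value of $x$ never changes. So the domain of $y$ is final once both functions have been applied. A third application only trims the domain of $x$ from above, and hence yields the least common fixpoint above the starting point.

As $g$ had no effect at the start, the sequence $f,g,f$ gives the same result as $g,f,g$, and so the same as $f,g$. Thus $f$ can be skipped. This conclusion relies on an observation made two steps earlier, so an optimal scheduler needs memory.

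\subsection{Plan of the Paper}

Section~\ref{sec:laws} introduces laws and histories, and Section~\ref{sec:opt} treats arbitrary laws. Sections~\ref{sec:diag} and~\ref{sec:root} present the finite automaton. Section~\ref{sec:cd} deals with compound domains, and Sections~\ref{sec:ac} and~\ref{sec:pc} with {\tt AC-3} and {\tt PC-2}. Section~\ref{sec:concl} summarizes the results. Three longer proofs are in the Appendix.

\section{Laws and Histories}
\label{sec:laws}

Fix a set of indices $I:=[1..k]$. A \emph{subword} of a word over $I$ is obtained by deleting letters, while a \emph{factor} consists of consecutive letters.

\begin{definition}\mbox{}
\begin{itemize}
\item A \emph{system} is a partial ordering $(D,\po)$ with a least element $\bot$, together with monotonic functions $f_1,\dots,f_k$ on $D$ that are inflationary, i.e., $d\po f_i(d)$. It is \emph{finite} if $D$ is.
\item For $w=i_1\dots i_n$ we put $d\cdot w:=f_{i_n}(\dots f_{i_1}(d)\dots)$. So words are applied from left to right.
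\item A \emph{law} is an expression $u\po v$, where $u,v$ are words. It holds if $d\cdot u\po d\cdot v$ for all $d$. We write $u=v$ for the pair of laws $u\po v$, $v\po u$.
\item A \emph{model} of a set of laws $\Lambda$ is a system in which they all hold.
\end{itemize}
\end{definition}

The law $ii\po i$ says that $f_i$ is idempotent, and $ij\po ji$ says that $f_j$ semi-commutes with $f_i$.

\begin{note}[Preservation]\label{note:pres}
If $ij\po ji$ holds and $d$ is a fixpoint of $f_j$, then so is $f_i(d)$.
\end{note}
\begin{proof}
We have $d\cdot i\po d\cdot ij\po d\cdot ji=d\cdot i$.
\end{proof}

In this notation Apt's algorithm reads as follows.

\medskip\noindent{\sc Generic Iteration Algorithm ({\tt GI})}
\begin{tabbing}
\quad\=\qquad\=\kill
\>$d:=\bot$; $G:=I$;\\
\>{\bf while} $G\ne\emptyset$ {\bf do}\\
\>\>choose $i\in G$; $G:=G-\{i\}$;\\
\>\>$G:=G\cup\upd(G,i,d)$; $d:=f_i(d)$\\
\>{\bf od}
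\end{tabbing}
The set $\upd(G,i,d)$ is subject to three assumptions.
\begin{description}
\item[A] It contains each $j\notin G$ such that $f_j$ fixes $d$ but not $f_i(d)$.
\item[B] It is empty if $f_i(d)=d$.
\item[C] It contains $i$ if $f_i$ does not fix $f_i(d)$.
\end{description}
They ensure the invariant
\begin{equation}\label{eq:inv}
f_j(d)=d\quad\text{for all }j\notin G.
\end{equation}
We ask how small $G$ can be, given (\ref{eq:inv}), if the scheduler has only the following information.

\begin{definition}\mbox{}
\begin{itemize}
\item A \emph{history} is a finite sequence of entries $(i,+)$ and $(i,-)$. The former are called \emph{changes}.
\item A history \emph{occurs} in a system if, when the listed functions are applied in order starting from $\bot$, exactly those marked $+$ alter the current value.
\item Let $h$ occur in some system of a given class. An index $j$ is \emph{settled} after $h$ if $f_j$ fixes the final value in every system of the class in which $h$ occurs.
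\end{itemize}
\end{definition}

We write $\Set(h)$ for the set of settled indices. Until Section~\ref{sec:cd} the class consists of all models of $\Lambda$. We denote the indices of the changes of $h$ by $i_1,\dots,i_n$, and put $u_t:=i_1\dots i_t$ and $d_t:=\bot\cdot u_t$.

\section{The Optimal Update Function}
\label{sec:opt}

We first characterize the settled indices syntactically. Given $\Lambda$ and $h$, a \emph{step} transforms a word in one of three ways:
\begin{itemize}
\item it inserts a letter;
\item it replaces a factor $u$ by $v$, where $u\po v$ is in $\Lambda$;
\item it replaces a prefix $u_tl$ by $u_t$, where $h$ has an entry $(l,-)$ preceded by exactly $t$ changes.
\end{itemize}
Let $L(h,j)$ be the set of words obtainable from $u_nj$ in finitely many steps.

We use Higman's lemma in the following form. A set of words over a finite alphabet that is closed under insertion has finitely many minimal elements in the subword ordering. So such a set is regular, and every increasing sequence of such sets is eventually constant.

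\begin{lemma}[Derivation]\label{lem:der}
Let $h$ occur in a model $M$ of $\Lambda$. Then $j\in\Set(h)$ iff $u_n\in L(h,j)$. If $j\notin\Set(h)$ and $M$ is finite, then a finite model witnesses this.
\end{lemma}
\begin{proof}
In a model in which $h$ occurs, a step from $x$ to $y$ implies $\bot\cdot x\po\bot\cdot y$. So $u_n\in L(h,j)$ implies $f_j(d_n)\po d_n$, and hence $f_j(d_n)=d_n$.

Suppose now that $u_n\notin L:=L(h,j)$. Let $M'$ consist of the sets $L/w:=\{q\mid wq\in L\}$, ordered by inclusion, with the monotonic functions
\[
f_i(X):=\{q\mid iq\in X\}.
\]
Each $L/w$ is closed under the first two kinds of steps. Closure under insertion shows that the $f_i$ are inflationary and that $L$ is the least element. Closure under replacement shows that the laws hold. Since $L$ is regular, $M'$ is finite.

In $M'$ we have $\bot\cdot w=L/w$. Steps of the third kind give $f_l(L/u_t)=L/u_t$ for each entry $(l,-)$ preceded by $t$ changes. Hence $h$ occurs in the product $M\times M'$: the entries marked $-$ alter neither component and the changes alter the first one. The empty word lies in $L/u_nj$ but not in $L/u_n$. So $f_j$ does not fix the final value in $M\times M'$.
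\end{proof}

\begin{theorem}[Optimal Update]\label{thm:opt}
Let $\Lambda$ be a finite set of laws.
\begin{enumerate}
\item Run {\tt GI} in a model of $\Lambda$, and let $h$ be the history up to and including the current application. If $\upd(G,i,d)$ satisfies {\bf A}, {\bf B} and {\bf C}, then so does $\upd(G,i,d)-\Set(h)$.
\item The algorithm that always keeps $G=I-\Set(h)$ terminates in every finite model and computes the least common fixpoint. Any scheduler that determines $G$ from $\Lambda$ and $h$, and maintains (\ref{eq:inv}) in all finite models, has $G\supseteq I-\Set(h)$ throughout its executions in them.
\item For histories that occur in a model, $\Set(h)$ is computable from $\Lambda$ and $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ Assumptions {\bf A} and {\bf C} require only indices $j$ such that $f_j$ does not fix $f_i(d)$. These are not settled. Assumption {\bf B} is inherited by subsets.

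$(ii)$ Invariant (\ref{eq:inv}) holds by definition. An entry $(i,-)$ settles $i$ and unsettles nothing, and in a finite model there are finitely many changes. So the algorithm stops at a common fixpoint. By monotonicity each $\bot\cdot w$ lies below every common fixpoint, so this one is the least. The second claim follows from the last sentence of the Derivation Lemma~\ref{lem:der}.

$(iii)$ Let $L_0$ be the closure of $\{u_nj\}$ under insertion. Let $L_{r+1}$ be the closure under insertion of the set of words obtainable from $L_r$ in at most one step. These operations are finite transductions, so we can construct a finite automaton for each $L_r$. By Higman's lemma $L_{r+1}=L_r$ for some $r$, which we can detect, and then $L_r=L(h,j)$. Now apply the Derivation Lemma.
\end{proof}

If $f_j(d)=d$ is known for any other reason, we may append $(j,-)$ to $h$ without applying $f_j$. In particular, we may do so for all $j\notin G$ before choosing $i$. By the Preservation Note~\ref{note:pres}, part $(i)$ then contains Apt's Update Theorem for monotonic and inflationary functions.

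The procedure in $(iii)$ cannot be made efficient.

\begin{theorem}[Complexity]\label{thm:hard}
No primitive recursive algorithm decides, given $\Lambda$, $j$ and a history $h$ that occurs in a model of $\Lambda$, whether $j\in\Set(h)$. This remains so if each law involves at most three functions.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Diagrams and Roots}
\label{sec:diag}

We therefore turn to laws that involve at most two functions. Let $[ij]_m$ denote the alternating word $iji\dots$ of length $m$.

\begin{definition}
A \emph{diagram} is a set $\Lambda$ of laws of the following forms, where $i\ne j$:
\begin{itemize}
\item $ii\po i$; we then call $i$ \emph{idempotent};
\item $ij\po ji$; if also $ji\po ij$ is in $\Lambda$ we say that $i$ and $j$ \emph{commute}, and otherwise we call the law \emph{one-way};
\item a \emph{braid law} $[ij]_m=[ji]_m$, where $m\ge3$, both indices are idempotent, and no other law involves both.
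\end{itemize}
An index is \emph{braided} if it occurs in a braid law and \emph{plain} otherwise. A diagram is \emph{separated} if no braided index occurs in a one-way law.
\end{definition}

The next note explains the choice of braid laws; compare Proposition~1 of Krammer (2013). It shows that a nondegenerate law between two idempotent functions, if it also holds with their roles exchanged, amounts to commutativity or to a braid law.

\begin{note}[Two Functions]
Let $f_i,f_j$ be idempotent, let $v=[ji]_m$ with $m\ge2$, and let $u$ be an alternating word in $i,j$ that is not a subword of $v$. Then $u\po v$ holds iff $[ij]_m\po v$ does.
\end{note}
\begin{proof}
The word $[ij]_m$ is a subword of $u$, which gives one implication. Conversely, one of $vi$, $vj$ ends in a repeated letter. The other is $j[ij]_m\po jv$, and $jv$ begins with a repeated letter. So $vi\po v$ and $vj\po v$, whence $u\po vu\po v$.
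\end{proof}

We need some facts about Coxeter groups. Such a group is given by finitely many generators and by symmetric \emph{labels} $m(s,s')\in\{2,3,\dots,\infty\}$ for $s\ne s'$. Its relations are $s^2=1$ and, for finite labels, $(ss')^{m(s,s')}=1$. It acts on the real vector space with basis $\alpha_s$ by
\begin{equation}\label{eq:act}
s\alpha_s=-\alpha_s,\qquad s\alpha_{s'}=\alpha_{s'}+2\cos\bigl(\pi/m(s,s')\bigr)\,\alpha_s ,
\end{equation}
where $\pi/\infty=0$. Thus $s$ alters only the coefficient of $\alpha_s$. The images of the basis vectors are the \emph{roots}. A word in the generators is \emph{reduced} if no shorter word represents the same element. The following facts are standard; see Chapters 1--4 of Bj\"orner and Brenti (2005).

\begin{description}
\item[F1] Each root is positive (all coefficients are $\ge0$) or negative. The only positive root that $s$ makes negative is $\alpha_s$. If $v\alpha_s=\alpha_{s'}$, then $vs=s'v$.
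\item[F2] For reduced $v$, the word $vs$ is reduced iff $v\alpha_s>0$, and $sv$ is reduced iff $v^{-1}\alpha_s>0$. If $v'v''$ is reduced and $v''$ makes a positive root negative, then so does $v'v''$.
\item[F3] Any two reduced words for the same element are linked by \emph{braid moves}, which replace a factor $[ss']_m$ by $[s's]_m$, where $m=m(s,s')<\infty$.
\item[F4] In the Bruhat order, $x\le y$ iff some, equivalently every, reduced word for $y$ has a reduced word for $x$ as a subword. Let $\rho_s(x)$ be the shorter of $x$ and $sx$. The maps $\rho_s$ are idempotent and order-preserving, $\rho_s(x)\le x$, and braid moves do not alter their compositions.
\item[F5] Let $W$ be generated by some of the generators of $W'$. Each element of $W'$ is a product $w'w$, where $w\in W$ and $w'$ keeps all positive roots of $W$ positive.
\end{description}

A positive root $\beta$ \emph{dominates} a positive root $\gamma$ if every group element that makes $\beta$ negative makes $\gamma$ negative. It is \emph{elementary} if it dominates only itself. Brink and Howlett (1993) proved that the elementary roots form a finite set. This set contains all $\alpha_s$ and can be computed; see Section 4.7 of Bj\"orner and Brenti (2005).

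\section{An Improvement: the {\tt ROOT} Algorithm}
\label{sec:root}

Fix a diagram $\Lambda$. Let $W$ be the Coxeter group with a generator $s_p$ for each braided index $p$. The label of $s_p,s_q$ is $2$ if $p,q$ commute, $m$ if they have a braid law of length $m$, and $\infty$ otherwise. Let $\Sigma$ be its set of elementary roots. We write $\alpha_p$ for $\alpha_{s_p}$. For plain $j$, let $\alpha_j$ be a new symbol.

The memory of our algorithm is a subset $K$ of the finite set $\Sigma\cup\{\alpha_j\mid j\text{ plain}\}$. For $R\subseteq\Sigma$ put
\[
T_i(R):=\begin{cases}
s_i(R)\cap\Sigma & \text{if $i$ is braided},\\
\{\beta\in R\mid i\text{ commutes with each $p$ in the support of }\beta\} & \text{if $i$ is plain},
\end{cases}
\]
where the \emph{support} of $\beta$ consists of those $p$ for which $\alpha_p$ has a nonzero coefficient in $\beta$. Define
\begin{align*}
\nxt(K,i,-)&:=K\cup\{\alpha_i\},\\
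\nxt(K,i,+)&:=T_i(K\cap\Sigma)\;\cup\;\{\alpha_j\in K\mid (ij\po ji)\in\Lambda\}\;\cup\;\{\alpha_i\mid i\text{ is idempotent}\}.
\end{align*}

\noindent{\sc {\tt ROOT} Algorithm}
\begin{tabbing}
\quad\=\qquad\=\kill
\>$d:=\bot$; $K:=\emptyset$;\\
\>{\bf while} $\alpha_i\notin K$ for some $i\in I$ {\bf do}\\
\>\>choose such an $i$; $d':=f_i(d)$;\\
\>\>{\bf if} $d'=d$ {\bf then} $K:=\nxt(K,i,-)$ {\bf else} $K:=\nxt(K,i,+)$ {\bf fi};\\
\>\>$d:=d'$\\
\>{\bf od}
\end{tabbing}

In the example of Subsection~\ref{sec:ex} the set $K$ becomes $\{\alpha_g\}$, then $\{\alpha_f,\alpha_f+\alpha_g\}$, and then $\{\alpha_f,\alpha_g,\alpha_f+\alpha_g\}$. So the algorithm stops without applying $f$ again.

For any history $h$ let $K(h)$ be the result of applying $\nxt$ along $h$, starting with $\emptyset$. Let $K_t$ be the value just before change number $t+1$, with $K_n:=K(h)$. Between two changes $K$ only grows. We call $h$ \emph{admissible} if $\alpha_{i_{t+1}}\notin K_t$ for all $t<n$.

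To handle plain indices we enlarge $W$.

\begin{definition}
An \emph{extension} of $W$ for $h$ is a Coxeter group obtained by adding a \emph{new} generator $\tau_r$ for each $r\in[1..n]$ with $i_r$ plain. The label of $s_p,\tau_r$ is $2$ if $p$ and $i_r$ commute, and $\infty$ otherwise. Each label between new generators is $2$ or $\infty$. We put $\sigma_r:=s_{i_r}$ if $i_r$ is braided and $\sigma_r:=\tau_r$ otherwise.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
Let $h$ occur in a model of $\Lambda$. If $\alpha_j\in K(h)$, then $f_j(d_n)=d_n$. Consequently, $h$ is admissible.
\end{lemma}
\begin{proof}
Take the extension in which all labels between new generators are $\infty$. Let $s_p$ act on $D$ as $f_p$ and $\tau_r$ as $f_{i_r}$. Then braid moves do not alter the function denoted by a word.

The word $\sigma_1\dots\sigma_n$ is reduced. Otherwise let $\sigma_1\dots\sigma_{r+1}$ be its shortest prefix that is not. By {\bf F3}, braid moves turn $\sigma_1\dots\sigma_r$ into a word ending in $\sigma_{r+1}$. They introduce no additional generators, so $\sigma_{r+1}$ is not new. Hence $i_{r+1}$ is braided, so idempotent, and $f_{i_{r+1}}$ fixes $d_r$. This contradicts the definition of a change.

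We now use induction on the length of $h$. For plain $j$ the claim follows from the definition of $\nxt$ and the Preservation Note~\ref{note:pres}.

For braided $j$, trace $\alpha_j$ back through the maps $T_i$. We obtain roots $\beta_t,\dots,\beta_n=\alpha_j$ with $\beta_r\in T_{i_r}(\{\beta_{r-1}\})$, where $\beta_t=\alpha_l$ was put into $K_t$ by one of the other clauses of $\nxt$. Then $f_l(d_t)=d_t$: by an entry $(l,-)$, by idempotence, or by the induction hypothesis and the Preservation Note.

By (\ref{eq:act}) we have $\beta_r=\sigma_r\beta_{r-1}$, also when $i_r$ is plain. So $v:=\sigma_{t+1}\dots\sigma_n$ satisfies $v\alpha_j=\alpha_l$. By {\bf F1} and {\bf F2}, $vs_j$ and $s_lv$ are reduced words for the same element. By {\bf F3},
\[
f_j(d_n)=d_t\cdot vs_j=d_t\cdot s_lv=d_t\cdot v=d_n .\qedhere
\]
\end{proof}

The map $T_i$ discards roots. The next lemma shows that none of them would have been useful.

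\begin{lemma}[Tracking]\label{lem:track}
In any extension, let $v:=\sigma_{t+1}\dots\sigma_r$ be reduced and let $v\alpha_j=\alpha_l$, where $j,l$ are braided. If $\alpha_l\in K_t$, then $\alpha_j\in K_r$. For $r>t$ it is in $K$ immediately after the $r$th change.
\end{lemma}

This allows us to prove a converse of the Soundness Lemma.

\begin{lemma}[Realization]\label{lem:real}
If $\Lambda$ is separated, then every admissible history occurs in a finite model of $\Lambda$. If there are no plain indices, its word $s_{i_1}\dots s_{i_n}$ is reduced.
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{theorem}[{\tt ROOT} Algorithm]\label{thm:root}
Let $\Lambda$ be a diagram.
\begin{enumerate}
\item In a model of $\Lambda$, each terminating execution of {\tt ROOT} computes the least common fixpoint. In a finite model all executions terminate.
\item If $\Lambda$ is separated, then for every history $h$ that occurs in a model,
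\[
\Set(h)=\{j\mid\alpha_j\in K(h)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ By the Soundness Lemma~\ref{lem:sound} the final value is a common fixpoint, and by monotonicity it is the least one. At most $k$ consecutive applications leave $d$ unchanged, which gives termination in finite models.

$(ii)$ The Soundness Lemma gives $\supseteq$. If $\alpha_j\notin K(h)$, then $h$ followed by $(j,+)$ is admissible. By the Realization Lemma~\ref{lem:real} it occurs in a model, so $j$ is not settled.
\end{proof}

Apt's Simple Iteration Lemma is a special case. If all indices are idempotent and $ij\po ji$ is in $\Lambda$ for all $i<j$, then {\tt ROOT}, choosing the largest available index, applies each function once. So {\tt DAC} and {\tt DPC} are instances of {\tt ROOT}.

Braid laws can also replace the finiteness of $D$. In the following situation it is a classical property of $0$-Hecke monoids that at most $N$ applications change $d$. Our bound counts the ineffective applications as well.

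\begin{corollary}[Finite Type]
Let $\Lambda$ state that all indices are idempotent and that $[ij]_{m_{ij}}=[ji]_{m_{ij}}$ for $i\ne j$, where the $m_{ij}$ are the labels of a finite Coxeter group with $N$ positive roots. Then in every model, finite or not, every execution of {\tt ROOT} makes at most $N$ applications. In some finite model no word shorter than $N$ leads from $\bot$ to a common fixpoint.
\end{corollary}
\begin{proof}
A plain index commutes with all others. It is applied once, does not affect $K\cap\Sigma$, and accounts for one positive root. Deleting its entry leaves an admissible history, so we can assume that all indices are braided.

Assign to an application of $f_l$ made after $t$ changes the root $\sigma_1\dots\sigma_t\alpha_l$. As $\alpha_l\notin K$ at that moment, $\sigma_1\dots\sigma_ts_l$ is reduced by the Realization Lemma. So this root is positive.

Suppose that a later application, of $f_j$ after $r$ changes, gets the same root. Then $\sigma_{t+1}\dots\sigma_r\alpha_j=\alpha_l$. If the first application was a change, then $\sigma_{t+2}\dots\sigma_r\alpha_j=-\alpha_l$, although $\sigma_1\dots\sigma_rs_j$ is reduced. Otherwise it put $\alpha_l$ into $K$, and by the Tracking Lemma~\ref{lem:track} $j$ could not have been chosen. So the assigned roots are distinct.

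For the last claim take the whole group with the reversed Bruhat order and the maps $\rho_s$. Its least element has length $N$, the only common fixpoint is the identity, and each application reduces the length by at most one.
\end{proof}

\begin{example}
Separation cannot be omitted from Theorem~\ref{thm:root}$(ii)$. Take idempotent indices $a,b,c$ with $aba=bab$, $bc=cb$ and $ca\po ac$, and let $h:=(a,-)(b,+)(c,+)(a,+)$. This history occurs on the subsets of $\{a,b,c\}$ if $f_b$ inserts $b$, $f_c$ inserts $c$, and $f_a$ inserts $a$ when $b$ is present. We have $K(h)=\{\alpha_a,\alpha_a+\alpha_b\}$. Yet $b$ is settled, because
\[
\bot\cdot bcab=\bot\cdot caba\po\bot\cdot acba=\bot\cdot cba=\bot\cdot bca .
\]
\end{example}

\section{Compound Domains}
\label{sec:cd}

The remaining algorithms have a simple form. Initially $G=I$. An application of $f_i$ removes $i$ from $G$ and, if it is a change, then adds certain indices. We now call a history \emph{admissible} if each change is made by an index that is in $G$ at that moment.

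As in Theorem~\ref{thm:root}, the equality $G=I-\Set(h)$ for a class of systems follows from two facts: (\ref{eq:inv}) holds in the class, and each admissible history occurs in it. The following lemma helps with the second.

Consider the $r$th change of an admissible history. Either $f_{i_r}$ was not applied earlier, or $i_r$ was added to $G$ by a change $p(r)<r$ such that $f_{i_r}$ is not applied strictly between the two. In the latter case fix such a \emph{trigger} $p(r)$.

\begin{lemma}[Trigger]\label{lem:trig}
Let $h$ be admissible. Suppose that in some system there are $n$ separate nontrivial modifications of $\bot$ with the following property. On a value obtained by making some of them, $f_i$ makes exactly those remaining modifications $r$ for which $i_r=i$ and $p(r)$ is undefined or already made. Then $h$ occurs in this system, and its $r$th change makes modification $r$.
\end{lemma}
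\begin{proof}
Use induction along $h$. Suppose that modifications $1,\dots,t$ have been made and $f_i$ is applied. Modification $r>t$ with $i_r=i$ is made iff $p(r)$ is undefined or $p(r)\le t$. By the choice of $p(r)$, this holds iff the present entry is the $r$th change.
\end{proof}

Now let $D$ be a Cartesian product, and let each $f_i$ read and write only the components in a given nonempty set $S_i$, its \emph{scheme}. Here the scheduler sees more: an entry of a history is $(i,Y)$, where $Y\subseteq S_i$ is the set of components that changed. Let $\Lambda$ be a diagram without braid laws. After $(i,Y)$ we add to $G$
\begin{itemize}
\item each $j\ne i$ such that $S_j\cap Y\ne\emptyset$ and $(ij\po ji)\notin\Lambda$;
\item the index $i$, if $Y\ne\emptyset$ and $i$ is not idempotent.
\end{itemize}
When all indices are idempotent and no law is one-way, this is Apt's {\tt CDC} algorithm.

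\begin{theorem}[Compound Domains]\label{thm:cd}
For the class of models of $\Lambda$ with the given schemes, this rule keeps $G=I-\Set(h)$.
\end{theorem}
\begin{proof}
Invariant (\ref{eq:inv}) follows from the schemes, idempotence and the Preservation Note~\ref{note:pres}.

Take an admissible history with changes $(i_r,Y_r)$. Let each component be the powerset of $[1..n]$. If $p(r)$ is defined, pick a component $c_r\in S_{i_r}\cap Y_{p(r)}$. Modification $r$ inserts $r$ into all components in $Y_r$. Let $f_i(d)$ make all modifications $r$ with $i_r=i$ for which $p(r)$ is undefined or lies in component $c_r$ of $d$.

These functions are monotonic and inflationary and respect the schemes. If $ij\po ji$ is in $\Lambda$, then no change by $i$ triggers a change by $j$. So $f_j$ inserts the same numbers at $f_i(d)$ as at $d$, whereas $f_i$ inserts at $f_j(d)$ at least what it inserts at $d$. Hence the law holds. Idempotence follows in the same way. Now apply the Trigger Lemma~\ref{lem:trig}.
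\end{proof}

\section{Optimality of the {\tt AC-3} Algorithm}
\label{sec:ac}

The functions used in an actual propagation algorithm might satisfy further laws that have gone unnoticed. We now show that for hyper-arc consistency no such law can reduce $G$.

Fix the variables and the set of variables of each constraint. For a constraint $C$ and one of its variables $x$, the function $\pi_{C,x}$ removes the values of $x$ that occur in no tuple of $C$ formed from the current domains. When $\pi_{E,x}$ makes a change, the algorithm in Section~6 of Apt (2000) adds to $G$
\[
\{\pi_{C,y}\mid C\ne E,\text{ and $x,y$ are distinct variables of }C\}.
\]
For binary constraints, at most one on each pair of variables, this is {\tt AC-3}.

\begin{theorem}[{\tt AC-3}]\label{thm:ac}
For the class of all CSP's of the fixed shape with finite domains, this rule keeps $G=I-\Set(h)$.
\end{theorem}
\begin{proof}
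Invariant (\ref{eq:inv}) was established by Apt. Take an admissible history. If its $r$th change is made by $\pi_{C,y}$, let $r$ be a value of $y$ and say that $C$ \emph{owns} $r$. Give each variable one more value, $*$. A tuple belongs to $C$ iff for each value $r$ in it that is owned by $C$, the trigger $p(r)$ is defined and occurs in the tuple too.

A value not owned by $C$ is supported in $C$ by the tuple with $*$ elsewhere. In particular, $*$ is never removed.

Let $C$ own the value $r$ of $y$. If $p(r)$ is undefined, then $r$ has no support in $C$. Otherwise $p(r)$ is a value of another variable of $C$ and is not owned by $C$. So the tuple formed by $r$, $p(r)$ and $*$'s belongs to $C$, and $r$ is supported exactly as long as $p(r)$ is present. The Trigger Lemma applies, with modification $r$ being the removal of $r$.
\end{proof}

\section{An Improvement of the {\tt PC-2} Algorithm}
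\label{sec:pc}

Consider CSP's on $m\ge3$ variables with one binary constraint on each pair. View such a CSP as a graph whose vertices are the values and whose edges are the allowed pairs. For distinct $x,y,z$ the function $f^z_{x,y}=f^z_{y,x}$ removes each edge between values of $x$ and $y$ whose ends have no common neighbour among the values of $z$.

After a change by $f^z_{x,y}$ we add to $G$
\begin{equation}\label{eq:pc}
\{f^y_{x,u},\;f^x_{y,u}\mid u\notin\{x,y,z\}\}.
\end{equation}
The {\tt PC-2} algorithm, as derived in Section~8 of Apt (2000), also adds the two functions with $u=z$.

\begin{theorem}[{\tt PC-2}]\label{thm:pc}
For the class of all such CSP's with finite domains, rule (\ref{eq:pc}) keeps $G=I-\Set(h)$.
\end{theorem}
\begin{proof}
We first check (\ref{eq:inv}). The function $f^z_{x,y}$ is idempotent. It preserves the fixpoints of the functions that do not involve the constraint on $x,y$. It preserves those of each $f^u_{x,y}$, which merely has fewer edges to test. Finally, the removed edges lie in no triangle on $x,y,z$, so it preserves the fixpoints of $f^y_{x,z}$ and $f^x_{y,z}$.

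Take an admissible history. We build a graph with \emph{special} edges $e_1,\dots,e_n$ and call all other edges \emph{permanent}. Start with one permanent edge. For $r=1,\dots,n$, where the $r$th change is made by $f^z_{x,y}$, proceed as follows.
\begin{itemize}
\item If $p(r)$ is undefined, create values $a$ of $x$ and $b$ of $y$, and the edge $e_r:=ab$.
\item Otherwise, by (\ref{eq:pc}) and up to exchanging $x$ and $y$, we have $e_{p(r)}=ac$ with $a$ a value of $x$ and $c$ a value of $z$. Create a value $b$ of $y$, the edge $e_r:=ab$ and a permanent edge $bc$.
\item In both cases create a value of each $u\notin\{x,y,z\}$, and join it to $a$ and $b$ by permanent edges.
\end{itemize}
At the end, extend each permanent edge created so far to a clique of permanent edges, using one fresh value for each of the other $m-2$ variables.

Because of these cliques no permanent edge is ever removed. Hence, by the third item, only $f^z_{x,y}$ can remove $e_r=ab$.

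We determine the common neighbours of $a$ and $b$ among the values of $z$. The only one created before $b$ is $c$, and only if $p(r)$ is defined. Each later value is attached to the existing graph at the two ends of at most one edge. So it is adjacent to both $a$ and $b$ only if it is attached to $e_r$. This happens only in the third item and for changes $r'$ with $p(r')=r$. In both cases it is a value of a variable $u\ne z$, in the second case by (\ref{eq:pc}).

So $f^z_{x,y}$ removes $e_r$ iff $p(r)$ is undefined or $e_{p(r)}$ has been removed. The Trigger Lemma applies.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We replaced the sufficient conditions of the Update Theorem by exact ones. The table lists the optimal rule in each setting.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
What the scheduler knows & Optimal rule & Theorem\\
\hline\hline
any finite set of laws & computable, not primitive recursive & \ref{thm:opt}, \ref{thm:hard}\\
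a separated diagram & {\tt ROOT}, a finite automaton & \ref{thm:root}\\
schemes, a braid-free diagram & {\tt CDC} with semi-commutativity & \ref{thm:cd}\\
hyper-arc consistency functions & that of {\tt AC-3} & \ref{thm:ac}\\
path consistency functions & that of {\tt PC-2}, less two functions & \ref{thm:pc}\\
\hline
\end{tabular}
\end{center}

Optimality refers to the set $G$ kept after a given history. It does not cover the choice of the next function, nor schedulers that inspect the removed values or use a bound on the domain size. We leave open whether finite memory suffices for diagrams that are not separated.

\section*{APPENDIX}

\begin{proof}[Proof of Complexity Theorem~\ref{thm:hard}]
A lossy channel system is a finite automaton with a queue. Its transitions append a message or read the first message, and messages may vanish at any time. Schnoebelen (2002) proved that reachability for these systems is not primitive recursive, even with a single queue. Initial and final contents can be written and read by extra transitions. So the same holds for the question whether a state $q_f$ is reachable from a state $q_0$ with an empty queue.

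Given such a system, take as letters the messages, the states, end markers $\vdash$ and $\dashv$, a letter $j$, and letters $\delta,\delta'$ for each writing transition $\delta$. Call the states and the letters $\delta,\delta'$ \emph{control letters}. For a transition from $q$ to $q'$ that reads $a$, take the rule $qa\Rightarrow q'$. For a transition $\delta$ from $q$ to $q'$ that writes $b$, take, for all messages $a$,
\[
q\Rightarrow\delta,\quad
\delta a\Rightarrow a\delta,\quad
\delta{\dashv}\Rightarrow\delta'b{\dashv},\quad
a\delta'\Rightarrow\delta'a,\quad
{\vdash}\delta'\Rightarrow{\vdash}q'.
\]
Add the \emph{final} rule $q_f{\dashv}\Rightarrow q_0{\dashv}j$. Let $\Lambda$ contain $y\po x$ for each rule $x\Rightarrow y$. Let $h$ consist of three changes that spell $u:={\vdash}q_0{\dashv}$. Read backwards, the steps of Section~\ref{sec:opt} are then rule applications and deletions of letters.

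Each rule preserves the number of markers of each kind and the number of control letters. So no prefix of $u$ can be rewritten to a longer prefix. Three applications of the Derivation Lemma~\ref{lem:der}, starting from the empty history, show that $h$ occurs in a model. By the same lemma, $j\in\Set(h)$ iff $u$ can be rewritten to $uj$ by rules and deletions.

Such a rewriting deletes no marker or control letter and must use the final rule. Until it first does, each word has the form ${\vdash}xcy{\dashv}$, where $c$ is a control letter, $x,y$ consist of messages, and $x$ is empty if $c$ is a state. Taking $xy$ as the queue contents we obtain a run that reaches $q_f$. Conversely, any run reaching $q_f$ can be simulated, after which we delete all messages and apply the final rule.

To get three functions per law, add a letter $\langle w\rangle$ for each prefix $w$, of length at least two, of a side of a law. Put $\langle a\rangle:=a$ for single letters. Add the laws $\langle wa\rangle=\langle w\rangle a$ and replace $y\po x$ by $\langle y\rangle\po\langle x\rangle$. The new letters only name compositions, so the answer is unaffected.
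\end{proof}

\begin{proof}[Proof of Tracking Lemma~\ref{lem:track}]
For $q\in[t..r]$ put
\[
\beta_q:=\sigma_q\dots\sigma_{t+1}\alpha_l=\sigma_{q+1}\dots\sigma_r\alpha_j .
\]
By {\bf F2} the word $vs_j$ is reduced, and so each $\beta_q$ is positive.

The coefficient of $\alpha_\tau$, for a new generator $\tau$, is zero in $\beta_t$ and in $\beta_r$. It can change at most once, since $\tau$ occurs at most once in $v$. So it is always zero. Hence $\beta_q=\beta_{q-1}$ when $i_q$ is plain, and all $\beta_q$ are roots of $W$. As they are positive, (\ref{eq:act}) shows that such an $i_q$ commutes with every index in the support of $\beta_q$.

Next we show that $\beta:=\beta_q$ is elementary. Write $v=v'v''$ with $v'=\sigma_{t+1}\dots\sigma_q$, so that $v'\beta=\alpha_l$ and $v''^{-1}\beta=\alpha_j$. Suppose that $\beta$ dominates some $\gamma\ne\beta$ in $W$. By {\bf F5} it does so in the extension too.

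The element $s_lv'$ makes $\beta$ negative, hence also $\gamma$. Since $v'\gamma\ne\alpha_l$, {\bf F1} gives $v'\gamma<0$. In the same way $s_jv''^{-1}$ gives $v''^{-1}\gamma<0$. So $\eta:=-v''^{-1}\gamma$ is positive and $v''\eta<0$, while $v'v''\eta=-v'\gamma>0$. This contradicts {\bf F2}.

Thus $\beta_q\in T_{i_q}(\{\beta_{q-1}\})$ for all $q\in[t+1..r]$, and the lemma follows by induction on $q$.
\end{proof}

\begin{proof}[Proof of Realization Lemma~\ref{lem:real}]
We use the following extension. For $q<r$ the label of $\tau_q,\tau_r$ is $2$ if $(i_qi_r\po i_ri_q)\in\Lambda$, or if $i_q=i_r$ is idempotent. Otherwise it is $\infty$. Put $x_t:=\sigma_{t+1}\dots\sigma_n$ and $\rho_r:=\rho_{\tau_r}$.

\medskip\noindent
\emph{Step 1. Each word $x_t$ is reduced, and so is $s_lx_t$ for braided $l$ with $\alpha_l\in K_t$.}

Use downward induction on $t$, starting from the empty word $x_n$. Suppose that $x_t$ is reduced and $s_lx_t$ is not. Then $\sigma_n\dots\sigma_{t+1}\alpha_l<0$. By {\bf F1}, for some $r\in[t..n-1]$ we have
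\[
\sigma_r\dots\sigma_{t+1}\alpha_l=\alpha_{\sigma_{r+1}} .
\]
The generator $\sigma_{r+1}$ is not new, since otherwise its coefficient on the left would be zero. So the Tracking Lemma gives $\alpha_{i_{r+1}}\in K_r$, contrary to admissibility.

It follows that $x_{t-1}=\sigma_tx_t$ is reduced. For braided $i_t$ this is because $\alpha_{i_t}\in K_t$. For plain $i_t$ the root $x_t^{-1}\alpha_{\tau_t}$ has coefficient $1$ at $\alpha_{\tau_t}$, so it is positive. This also proves the second claim of the lemma.

\medskip\noindent
\emph{Step 2. The model.}

Let $D:=\{x\mid x\le x_0\}$ with the reversed Bruhat order, so that $\bot=x_0$. For braided $p$ put $f_p:=\rho_{s_p}$. For plain $i$ let $f_i$ apply the maps $\rho_r$ with $i_r=i$ in order of decreasing $r$. By {\bf F4} this is a finite system.

We use the following observation.
\begin{quote}
$(*)$ Suppose that a reduced word for $x$ either omits $\tau_r$, or contains it once, to the right of a generator whose label with $\tau_r$ is $\infty$. Then $\rho_r(x)=x$.
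\end{quote}
Indeed, the only braid moves involving $\tau_r$ are commutations, and the other moves preserve the set of generators on each side of $\tau_r$. So by {\bf F3} no reduced word for $x$ begins with $\tau_r$.

By {\bf F4} the braid laws hold, and so do the commutations that involve a braided index. For idempotent $i$ the function $f_i$ is a composition of commuting idempotents, so it is idempotent. Since $\Lambda$ is separated, only the laws $ij\po ji$ with $i,j$ plain remain. By monotonicity we may exchange adjacent maps one pair at a time, so it suffices to show
\[
\rho_r(\rho_q(x))\po\rho_q(\rho_r(x))\quad\text{for }i_q=i,\ i_r=j .
\]
If the label of $\tau_q,\tau_r$ is $2$, both sides are equal. Otherwise $r<q$. Take a reduced word for $x$ that is a subword of $x_0$. If it contains $\tau_r$, then $\rho_q(x)=x$ by $(*)$, and the inequality holds because $\rho_q$ is inflationary. If it does not, then $\rho_r$ fixes both $x$ and $\rho_q(x)$, and both sides are equal.

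\medskip\noindent
\emph{Step 3. The history occurs in this model.}

It suffices to show that $f_l(x_t)=x_t$ whenever $\alpha_l\in K_t$, and that $f_{i_{t+1}}(x_t)=x_{t+1}$. For braided indices both follow from Step 1.

Let $l$ be plain, let $\alpha_l\in K_t$, and let $r>t$ with $i_r=l$. By admissibility $\alpha_l\notin K_{r-1}$. So $\alpha_l\in K_{q-1}-K_q$ for some $q$ with $t<q<r$. Then $i_q\ne l$ by admissibility, and $(i_ql\po li_q)\notin\Lambda$ by the definition of $\nxt$. Hence the label of $\sigma_q,\tau_r$ is $\infty$. The generators $\tau_r$ with $r\le t$ do not occur in $x_t$. So $(*)$ gives $f_l(x_t)=x_t$.

Finally, let $i:=i_{t+1}$ be plain and let $r>t+1$ with $i_r=i$. If $i$ is not idempotent, then the label of $\tau_{t+1},\tau_r$ is $\infty$. If it is, then $\alpha_i\in K_{t+1}$, and the previous paragraph yields $q$ with $t+1<q<r$ such that the label of $\sigma_q,\tau_r$ is $\infty$. In both cases $\rho_r$ fixes $x_t$. Next, $\rho_{t+1}(x_t)=x_{t+1}$, and the maps $\rho_r$ with $r\le t$ fix $x_{t+1}$. So $f_i(x_t)=x_{t+1}$.
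\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abdulla, P. A. and Jonsson, B. 1996. Verifying programs with unreliable channels. \emph{Inform. and Comput.} 127, 91--101.
\item Apt, K. R. 2000. The role of commutativity in constraint propagation algorithms. \emph{ACM Trans. Program. Lang. Syst.} 22, 1002--1036.
\item Barkley, G., Defant, C., Hodges, E., Kravitz, N., and Lee, M. 2024. Bender--Knuth billiards in Coxeter groups. arXiv:2401.17360.
\item Bj\"orner, A. and Brenti, F. 2005. \emph{Combinatorics of Coxeter Groups}. Springer.
\item Blok, W. J. and van Alten, C. J. 2005. On the finite embeddability property for residuated ordered groupoids. \emph{Trans. Amer. Math. Soc.} 357, 4141--4157.
\item Brand, S. and Apt, K. R. 2005. Schedulers and redundancy for a class of constraint propagation rules. \emph{Theory Pract. Log. Program.} 5. arXiv:cs/0403037.
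\item Brink, B. and Howlett, R. B. 1993. A finiteness property and an automatic structure for Coxeter groups. \emph{Math. Ann.} 296, 179--190.
\item Ganyushkin, O. and Mazorchuk, V. 2011. On Kiselman quotients of 0-Hecke monoids. \emph{Int. Electron. J. Algebra} 10. arXiv:1006.0316.
\item Granvilliers, L. and Monfroy, E. 2001. Enhancing constraint propagation with composition operators. arXiv:cs/0107002.
\item Higman, G. 1952. Ordering by divisibility in abstract algebras. \emph{Proc. London Math. Soc.} (3) 2, 326--336.
\item Kenney, T. 2014. Coxeter groups, Coxeter monoids and the Bruhat order. \emph{J. Algebraic Combin.} 39, 719--731.
\item Krammer, D. 2013. An asymmetric generalisation of Artin monoids. \emph{Groups Complex. Cryptol.} 5. arXiv:1211.5545.
\item Mackworth, A. K. 1977. Consistency in networks of relations. \emph{Artificial Intelligence} 8, 99--118.
\item Norton, P. N. 1979. 0-Hecke algebras. \emph{J. Austral. Math. Soc. Ser. A} 27, 337--357.
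\item Schnoebelen, Ph. 2002. Verifying lossy channel systems has nonprimitive recursive complexity. \emph{Inform. Process. Lett.} 83, 251--261.
\item Schulte, C. and Stuckey, P. J. 2008. Efficient constraint propagation engines. \emph{ACM Trans. Program. Lang. Syst.} 31. arXiv:cs/0611009.
\end{list}}

\end{document}
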